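\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Exact Penalty Threshold of Iteratively Linearized Reweighted ADMM without the Range Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the iteratively linearized reweighted ADMM of Sun, Jiang, Cheng and Zhu, which minimizes $f(x)+\sum_i g[h(y_i)]$ subject to $Ax+By=c$. Its convergence theorem requires $\im(B)\subseteq\im(A)$ and a large penalty. We remove the range condition and determine, for every pair $(A,B)$, the exact penalty threshold of the unmodified algorithm. For convex $f$ it equals $\rho\chi^2$. Here $\rho$ is the weak convexity modulus of $g\circ h$, and $1/\chi$ is the least nonzero singular value of a column submatrix of $B$ projected onto $\im(A)^\perp$. Above the threshold, with a large enough proximal weight, the whole primal-dual sequence converges to a critical point on coercive semi-algebraic problems, from any initial point. At or below it, a single such problem defeats every proximal weight. The range condition is the case $\chi=0$, where every positive penalty works. We also find the threshold for nonconvex $f$ and apply the result to nonconvex total variation.
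\end{abstract}

\section{Introduction}
Many models in imaging and learning couple a loss $f$ to a regularizer $\Psi$ through a linear equation:
\begin{equation}\label{general}
\min_{x,y}\{f(x)+\Psi(y)\ \ \text{s.t.}\ \ Ax+By=c\},
\end{equation}
with nonzero matrices $A\in\R^{m\times M}$ and $B\in\R^{m\times N}$. The alternating direction method of multipliers (ADMM) \cite{GM,GlM} updates $y$, $x$ and a multiplier $p$ in turn, using
\begin{equation}
\cL_\alpha(x,y,p):=f(x)+\Psi(y)+\ip{p}{Ax+By-c}+\frac\alpha2\|Ax+By-c\|^2 .
\end{equation}
For convex problems any penalty $\alpha>0$ may be used. For nonconvex problems, the standard analyses \cite{HLR,LP,WYZ,BN} take $\alpha$ large and assume that $A$ is surjective, or at least that
\begin{equation}\label{range}
\im(B)\cup\{c\}\subseteq\im(A).
\end{equation}
This range condition bounds the change of the multiplier by the change of $\nabla f$. Sharp parameter bounds were obtained by Themelis and Patrinos \cite{TP} for surjective $A$, and by M\"ollenhoff et al.\ \cite{MSMC} for a primal-dual method when the total objective is convex.

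Without (\ref{range}), one approach is to alter the algorithm. Zhang and Luo \cite{ZL1,ZL2} add a slowly moving proximal center and treat smooth objectives over polyhedra, while Kong and Monteiro \cite{KM} damp the multiplier. The work closest to ours is that of Lin, Yang, Chen and Ma \cite{LYCM}. They keep the classical multiplier update and allow both blocks to be nonsmooth. Under a graph subtransversality condition, they prove an $O(k^{-1/2})$ residual bound for all sufficiently large penalties, and convergence of the whole sequence under the Kurdyka--{\L}ojasiewicz (KL) property. Their theorem gives a sufficient penalty and does not identify the necessary one.

\subsection{Motivating example and problem formulation}
We first recall a model that violates (\ref{range}), and then state our assumptions.

\subsubsection{A motivating example: total variation}
Let $\cT$ be the difference operator of a pixel grid and $K$ a blurring operator. For $0<q<1$ and $\nu,\varepsilon>0$, consider
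\begin{equation}\label{tv}
\min_{x,y}\Big\{\frac12\|Kx-x_{\rm obs}\|^2+\nu\sum_i(|y_i|+\varepsilon)^q\ \ \text{s.t.}\ \ \cT x-y=0\Big\}.
\end{equation}
Sun, Jiang, Cheng and Zhu \cite{SJCZ} designed the iteratively linearized reweighted ADMM (ILR-ADMM) for such models. Their main theorem \cite[Theorem 1]{SJCZ} proves convergence of bounded sequences for semi-algebraic data and convex $f$. It assumes (\ref{range}), growth conditions, and a penalty that is large compared with the squared Lipschitz constant of $\nabla f$. Since $\cT$ is not surjective, the theorem does not cover (\ref{tv}), and the removal of (\ref{range}) is posed as a problem in \cite[Remark 2]{SJCZ}.

\subsubsection{Optimization problem and basic assumptions}
We consider (\ref{general}) with a consistent constraint and
\begin{equation}\label{model}
\Psi(y)=\sum_{i=1}^N\psi(y_i),\qquad \psi:=g\circ h .
\end{equation}
We assume the following, with constants $\mu,\rho\ge0$ and $L_f,L_w>0$.

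\textbf{A.1} $\nabla f$ is $L_f$-Lipschitz, $f+\frac\mu2\|A\cdot\|^2$ is convex, and $f+\frac{\mu+1}2\|A\cdot\|^2$ is strongly convex.

\textbf{A.2} $h:\R\to\R$ is convex, and $g$ is concave and differentiable on $\im(h)$ with $g'>0$.

\textbf{A.3} $\psi(t)+\frac\rho2t^2$ is convex, and $|g'[h(s)]-g'[h(t)]|\,|\zeta|\le L_w|s-t|$ for all $s,t$ and $\zeta\in\partial h(t)$.

For $\mu=0$, A.1 is the assumption of \cite{SJCZ}. If $g'$ is $L_g$-Lipschitz, as in \cite{SJCZ}, and $h$ is $L_h$-Lipschitz, then A.3 holds with $\rho=L_w=L_gL_h^2$. This includes $h=|\cdot|$.

\subsection{The algorithm and its threshold}
With a penalty $\alpha$ and a proximal weight $r$, ILR-ADMM \cite[Algorithm 1]{SJCZ} generates $X^k=(x^k,y^k,p^k)$ by
\begin{equation}\label{scheme}
\left\{\begin{aligned}
y^{k+1}&=\arg\min_y\Big\{\sum_i g'[h(y_i^k)]h(y_i)+\ip{p^k+\alpha(Ax^k+By^k-c)}{By}+\frac r2\|y-y^k\|^2\Big\},\\
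x^{k+1}&=\arg\min_x\Big\{f(x)+\ip{p^k}{Ax}+\frac\alpha2\|Ax+By^{k+1}-c\|^2\Big\},\\
p^{k+1}&=p^k+\alpha(Ax^{k+1}+By^{k+1}-c).
\end{aligned}\right.
\end{equation}
Both subproblems are strongly convex when $\alpha>\mu$.

Let $\Pi$ be the orthogonal projector onto $\im(A)^\perp$, and put
\[
E:=\Pi B,\qquad Z:=(I-\Pi)B,\qquad b:=\Pi c,\qquad Q:=\rho I+\mu Z^\top Z .
\]
For $F\subseteq\{1,\dots,N\}$, let $E_F,Z_F$ be the corresponding column submatrices and $Q_F$ the principal submatrix. Define
\begin{equation}\label{threshold}
\alpha^*:=\max\Big\{2\mu,\ \max_{F,\sigma,v}\frac{\ip{v}{Q_Fv}}{\sigma^2}\Big\},\qquad \chi:=\max_{F,\sigma}\frac1\sigma .
\end{equation}
Here $\sigma$ ranges over the positive singular values of $E_F$, and $v$ over the unit vectors with $E_F^\top E_Fv=\sigma^2v$. An empty maximum is $0$. In particular,
\[
\alpha^*=\rho\chi^2\quad\text{if }\mu=0,\qquad\text{and}\qquad \chi=0\iff(\ref{range}).
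\]
For $B=-I$ one gets $\alpha^*=\max\{2\mu,(\rho+\mu)\chi^2-\mu\}$. Constants of the same type as $\chi$ occur in the theory of scaled projections \cite{St,OL}.

\subsection{Contribution and organization}
We show that $\alpha^*$ separates convergence from failure for every pair $(A,B)$.
\begin{enumerate}
\item \emph{Above the threshold} (Theorem \ref{main}). For each $\alpha_0>\alpha^*$ there is $R$ such that $\alpha\ge\alpha_0$, $r\ge\alpha\|B\|^2$ and $\alpha r\ge R$ suffice. The best residual is then $o(k^{-1/2})$ if the problem is bounded below. The whole sequence converges if the problem is coercive and semi-algebraic. No range condition, error bound or boundedness of the iterates is assumed.
\item \emph{Below the threshold} (Theorem \ref{sharp}). For $\alpha<\alpha^*$, no such $R$ exists. For convex $f$, the method can also fail at $\alpha=\alpha^*$, on one problem and for all $r\geq\alpha\|B\|^2$.
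\item \emph{No dependence on smoothness.} The threshold does not involve $L_f$. With convex $f$ and (\ref{range}), it is zero.
\end{enumerate}
Compared with \cite{LYCM}, we obtain the exact threshold and need no subtransversality. That condition can fail in our class. For example, let $A=(1,1)^\top$, $B=-I$, $c=0$, $f(x)=x^2$ and $\psi(t)=|t|^{3/2}$ near $0$. The point $y=(t,0)$ is infeasible by $O(t)$, but restoring feasibility changes $\nabla\Psi$ by at least a multiple of $\sqrt t$. On the other hand, \cite{LYCM} covers nonseparable regularizers and nonconvex constraint sets, which we do not.

Section 2 collects the tools. Section 3 proves convergence. Section 4 gives the counterexamples and the application to (\ref{tv}), and Section 5 concludes.

\section{Preliminaries}
Norms are Euclidean or spectral, and $\|v\|_Q^2:=\ip v{Qv}$ for a positive semidefinite $Q$.

\subsection{Subdifferentials and the reduced problem}
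We write $\partial$ for the limiting subdifferential \cite{RW}. The function $\psi$ is weakly convex and has one-sided derivatives $g'[h(t)]h'_\pm(t)$, so $\partial\psi(t)=g'[h(t)]\partial h(t)$. Thus $(x,y,p)$ is a critical point of $\cL_\alpha$ exactly when
\[
-(B^\top p)_i\in g'[h(y_i)]\partial h(y_i)\ \ \text{for all }i,\qquad -A^\top p=\nabla f(x),\qquad Ax+By=c .
\]
Such points are fixed by (\ref{scheme}) whenever its subproblems are strongly convex. As in \cite{TP}, we eliminate $x$ by means of the image function $f_A(w):=\min\{f(x):Ax=w\}$ on $\im(A)$.

\begin{lemma}\label{image}
The function $f_A+\frac\mu2\|\cdot\|^2$ is convex, and $\nabla f_A$ is Lipschitz with constant $L:=L_f\|A^\dagger\|^2+2\mu$. If $\nabla f(x)=-A^\top p$, then $\nabla f_A(Ax)=-(I-\Pi)p$.
\end{lemma}
\begin{proof}
By A.1, $f$ is strongly convex on each fiber $\{Ax=w\}$, so the minimum is attained. Partial minimization of $f+\frac\mu2\|A\cdot\|^2$ gives the convexity claim. If $x$ is the minimizer for $w$, testing with $x+A^\dagger(w'-w)$ gives
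\[
f_A(w')\le f_A(w)+\ip{(A^\dagger)^\top\nabla f(x)}{w'-w}+\tfrac12L_f\|A^\dagger\|^2\|w'-w\|^2 .
\]
So the convex function $f_A+\frac\mu2\|\cdot\|^2$ has a quadratic upper model of curvature $L-\mu$ at each point. It is therefore differentiable with $(L-\mu)$-Lipschitz gradient, and $\nabla f_A(w)=(A^\dagger)^\top\nabla f(x)$. Finally, if $\nabla f(x)=-A^\top p$, then $x$ minimizes $f$ on its fiber, and $(A^\dagger)^\top A^\top=I-\Pi$.
\end{proof}

Put $\omega(y):=(I-\Pi)c-Zy$. The problem reduces to minimizing $G:=H+S$ subject to $Ey=b$, where
\[
H(y):=\Psi(y)+\frac\rho2\|y\|^2,\qquad S(y):=f_A(\omega(y))-\frac\rho2\|y\|^2 .
\]
The function $H$ is convex and separable, $S+\frac12\|\cdot\|_Q^2$ is convex, and $\nabla S$ is Lipschitz with constant $\ell:=\rho+L\|B\|^2$. We exploit separability through sign-compatible corrections, an idea familiar from proximity theorems in separable convex programming \cite{HS}.

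\begin{lemma}\label{hoffman}
There is $\kappa$, depending only on $E$, such that every $z\in\R^N$ admits $w\in\ker E$ with $w_i=\theta_iz_i$, $\theta_i\in[0,1]$, and $\|z-w\|\le\kappa\|Ez\|$.
\end{lemma}
\begin{proof}
Hoffman's theorem \cite{Hof} bounds the distance to the solution set of a consistent linear system by a multiple of the violation. The multiple depends only on the coefficient matrix. Apply it to $Ew=0$, $\min\{0,z_i\}\le w_i\le\max\{0,z_i\}$. This system has the solution $0$, and $z$ violates only the equation.
\end{proof}

\subsection{Kurdyka--{\L}ojasiewicz functions}
``Definable'' refers to a fixed o-minimal structure on the real field. Examples are the semi-algebraic functions, and the larger class that also contains $\exp$, $\log$ and real powers. Sums, compositions and partial minima of definable functions are definable. We use the KL inequality \cite{Kur,ABRS} in the uniform version of \cite[Lemma 6]{BST}.

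\begin{lemma}\label{KL}
Let $\Theta$ be a definable $C^1$ function that equals a constant $\Theta^*$ on a compact set $\Omega$. There are $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, of class $C^1$ with $\varphi'>0$ on $(0,\eta)$, such that
\[
\varphi'(\Theta(Y)-\Theta^*)\,\|\nabla\Theta(Y)\|\ge1\qquad\text{whenever }\dist(Y,\Omega)<\eta\text{ and }0<\Theta(Y)-\Theta^*<\eta .
\]
\end{lemma}

\section{Convergence analysis}
Near the threshold the iterates oscillate and are only weakly damped. We therefore measure progress over a window of many iterations. The proof has four stages.
\begin{itemize}
\item We rewrite (\ref{scheme}) as a perturbed primal-dual iteration for the reduced problem (Lemma \ref{reduce}).
\item We introduce an energy that controls oscillation and a potential that controls drift (Lemmas \ref{energy} and \ref{potential}).
\item We show that a window without descent would follow a linear flow on one set $F$ of coordinates. The inequality $\alpha>\alpha^*$ rules this out (Lemmas \ref{flow} and \ref{descent}).
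\item We prove boundedness and a relative error bound, and apply the KL inequality (Lemmas \ref{bounded} and \ref{relative}, Theorem \ref{main}).
\end{itemize}
Several ingredients come from earlier work. The energy is the analogue of the residual that is monotone for convex ADMM \cite{HY}. The potential combines a Moreau envelope with a proximal dual function, following \cite{ZL1,ZL2}. Residual terms in a Lyapunov function and summation by parts are also used in \cite{LYCM}. The last stage follows \cite{BST}. The third stage is new, and it produces the exact constant.

Throughout this section A.1--A.3 hold, $\alpha_0>\alpha^*$ is fixed, $\alpha\ge\alpha_0$ and $r\ge\alpha\|B\|^2$. We call $(A,B,\mu,\rho,L_f,L_w,\alpha_0)$ the \emph{data}. Put
\[
\beta:=\sqrt{\alpha r},\qquad \tau:=\sqrt{\alpha/r}\le1/\|B\|,\qquad \Lambda:=I-\tau^2E^\top E,\qquad n:=\lceil T/\tau\rceil ,
\]
where $T\ge1$ will be chosen in Lemma \ref{descent}. Then $0\preceq\Lambda\preceq I$ and $T\le n\tau\le T+1/\|B\|$. Constants $C$ depend only on the data, and in particular \emph{not on $T$}. Constants $C_T$ depend on the data and $T$. Constants $C'$ may depend on anything except $k$. ``For large $\beta$'' means for $\beta\ge C_T$, and always includes $\beta\ge\max\{1,2\ell\}$.

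Define
\[
v^k:=(y^k-y^{k-1})/\tau,\qquad u^k:=\Pi p^k/\beta,\qquad d^k:=Ey^k-b,\qquad s^k:=(I-\Pi)p^k .
\]
Since $\alpha/\beta=\tau$, for $k\ge1$ we have
\begin{equation}\label{kin}
y^k-y^{k-1}=\tau v^k,\qquad u^k-u^{k-1}=\tau d^k,\qquad d^k-d^{k-1}=\tau Ev^k .
\end{equation}
The lag of the $x$-block is measured by $t_k:=\|s^k+\nabla f_A(\omega(y^k))\|$. To bound it, set
\[
\vartheta:=\big(1+\alpha_0(\alpha_0-2\mu)/L^2\big)^{-1/2}\in(0,1),\qquad K_0:=L\|B\|/(1-\vartheta),
\]
and define $a_k\ge0$ by
\begin{equation}\label{memory}
a_0:=t_0/(K_0\tau),\qquad a_k^2:=\vartheta a_{k-1}^2+(1-\vartheta)\|v^k\|^2 .
\end{equation}
Note that $a_{k-1}+\|v^k\|\le Ca_k$.

\begin{lemma}[Reduction]\label{reduce}
We have $t_k\le K_0\tau a_k$ for all $k$. For $k\ge2$ there are $\eta^k\in\partial H(y^k)$ and $e^k$ such that, with $\gamma^k:=\eta^k+\nabla S(y^k)$,
\begin{equation}\label{reduced}
\beta(\Lambda v^k+E^\top u^k)+\gamma^k=e^k,\qquad \|e^k\|\le C\tau a_k .
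\end{equation}
\end{lemma}
\begin{proof}
Write $\omega^k=\omega(y^k)$. For $k\ge1$ the $x$-step gives
\begin{equation}\label{xopt}
\nabla f(x^k)=-A^\top p^k ,
\end{equation}
so $s^k=-\nabla f_A(Ax^k)$. Let $w=Ax^k-\omega^k$ and $w'=\nabla f_A(Ax^k)-\nabla f_A(\omega^k)$. By Lemma \ref{image}, $t_k=\|w'\|\le L\|w\|$ and $\ip{w'}w\ge-\mu\|w\|^2$. Hence
\[
\|w'+\alpha w\|^2\ge t_k^2+\alpha(\alpha-2\mu)\|w\|^2\ge t_k^2/\vartheta^2 .
\]
The multiplier update gives $s^k=s^{k-1}+\alpha w$, so $w'+\alpha w=-s^{k-1}-\nabla f_A(\omega^k)$. This vector has norm at most $t_{k-1}+L\|B\|\tau\|v^k\|$. Thus $t_k\le\vartheta t_{k-1}+(1-\vartheta)K_0\tau\|v^k\|$. The first claim follows by induction and convexity of the square.

Let $W^k=\operatorname{Diag}(g'[h(y^k_i)])$. For $k\ge2$ the $y$-step gives $\zeta_i^k\in\partial h(y_i^k)$ with
\begin{equation}\label{yopt}
W^{k-1}\zeta^k+B^\top(2p^{k-1}-p^{k-2})+r(y^k-y^{k-1})=0 .
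\end{equation}
We have $B^\top p^j=\beta E^\top u^j+Z^\top s^j$, $\ 2u^{k-1}-u^{k-2}=u^k-\tau^2Ev^k$ and $r\tau=\beta$. So the identity in (\ref{reduced}) holds with $\eta^k=W^k\zeta^k+\rho y^k$ and
\[
e^k=(W^k-W^{k-1})\zeta^k-Z^\top\big(\nabla f_A(\omega^k)+2s^{k-1}-s^{k-2}\big).
\]
By A.3, $\|e^k\|\le C(\tau\|v^k\|+\tau\|v^{k-1}\|+t_{k-1}+t_{k-2})\le C\tau a_k$.
\end{proof}

The energy, the dissipation and the residual are
\[
\cE_k:=\tfrac12\|v^k\|_\Lambda^2+\tfrac12\|d^k\|^2,\qquad
\delta_k:=\|v^k-v^{k-1}\|_\Lambda^2+\|d^k-d^{k-1}\|^2,\qquad
\Delta_k:=(\cE_k+a_k^2)^{1/2}.
\]

\begin{lemma}[Energy]\label{energy}
For $j\ge3$,
\begin{equation}\label{en}
\beta(\cE_j-\cE_{j-1})\le\tau\|v^j\|_Q^2+\ip{v^j}{e^j-e^{j-1}}-\frac\beta2\delta_j .
\end{equation}
For large $\beta$ and $2\le k\le j\le k+n$,
\begin{equation}\label{window}
\Delta_j^2\le18\Delta_k^2,\qquad \|y^j-y^k\|+\|u^j-u^k\|\le C_T\Delta_k .
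\end{equation}
\end{lemma}
\begin{proof}
By (\ref{kin}) and (\ref{reduced}),
\[
\cE_j-\cE_{j-1}+\tfrac12\delta_j=\ip{v^j}{\Lambda(v^j-v^{j-1})}+\tau\ip{d^j}{Ev^j}
=\beta^{-1}\ip{v^j}{e^j-e^{j-1}-\gamma^j+\gamma^{j-1}} .
\]
Convexity of $G+\frac12\|\cdot\|_Q^2$ gives $\ip{v^j}{\gamma^j-\gamma^{j-1}}\ge-\tau\|v^j\|_Q^2$, which proves (\ref{en}).

Let $\bar\cE$ and $\bar a$ be the maxima of $\cE_j$ and $a_j$ over $k\le j\le k+n$. The right side of (\ref{en}) is at most $C\tau a_j^2$, so $\bar\cE\le\cE_k+\bar a^2/16$ for large $\beta$. Also
\[
\|v^j\|^2=\|v^j\|_\Lambda^2+\|d^j-d^{j-1}\|^2\le4(\cE_j+\cE_{j-1}),
\]
so (\ref{memory}) gives $\bar a^2\le a_k^2+8\bar\cE$. Together these imply $\bar a^2\le16\Delta_k^2$ and $\bar\cE\le2\Delta_k^2$. The last bound in (\ref{window}) follows by summing (\ref{kin}).
\end{proof}

Let $\cG(y,u):=G(y)/\beta+\ip u{Ey-b}$ and define
\[
P(y):=\min_{Ez=b}\Big\{\frac{G(z)}\beta+\frac12\|z-y\|^2\Big\},\qquad
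D(y,u):=\min_z\Big\{\cG(z,u)+\frac12\|z-y\|^2\Big\},\qquad U:=2P-D .
\]
For $\beta\ge2\ell$ both problems are $\frac12$-strongly convex. Their minimizers $\hat y$ and $\check y$ are thus Lipschitz functions of the parameters. Hence $P$ and $D$ are $C^1$, with $\nabla P=y-\hat y$ and $\nabla D=(y-\check y,E\check y-b)$. Clearly $D\le P$, so $U\ge P$. Write $U_k:=U(y^k,u^k)$.

\begin{lemma}[Potential]\label{potential}
For large $\beta$, $k\ge2$ and $j=k+n$,
\begin{gather}
\|y^k-\hat y^k\|+\|\nabla U(y^k,u^k)\|\le C\Delta_k,\label{gradU}\\
U_j-U_k\le\ip{\Lambda v^k-2\Lambda v^j}{y^j-y^k}-\ip{d^j}{u^j-u^k}+(C+C_T/\beta)\Delta_k^2 .\label{dU}
\end{gather}
\end{lemma}
\begin{proof}
Put $\pi^k:=\gamma^k/\beta+E^\top u^k=-\Lambda v^k+e^k/\beta$. Then $\|\pi^k\|\le C\Delta_k$, and for all $z$,
\begin{equation}\label{sub}
\cG(z,u^k)\ge\cG(y^k,u^k)+\ip{\pi^k}{z-y^k}-\frac{\ell}{2\beta}\|z-y^k\|^2 .
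\end{equation}
Taking $z=\check y^k$ and using $D\le\cG$ and $\beta\ge2\ell$, we get
\begin{equation}\label{DG}
\|\check y^k-y^k\|\le4\|\pi^k\|,\qquad 0\le\cG(y^k,u^k)-D(y^k,u^k)\le\|\pi^k\|^2 .
\end{equation}

Apply Lemma \ref{hoffman} to $z=y^k-\hat y^k$, for which $Ez=d^k$. Optimality of $\hat y^k$ gives $\hat\eta\in\partial H(\hat y^k)$ with $\beta\ip zw=\ip{\hat\eta+\nabla S(\hat y^k)}w$. By separability, $(\eta_i^k-\hat\eta_i)z_i\ge0$ for each $i$, so $\ip{\hat\eta}w\le\ip{\eta^k}w$. Since $Ew=0$ and $\|w\|\le\|z\|$,
\[
\|z\|^2\le\ip zw+\kappa\|z\|\|d^k\|\le\|\pi^k\|\|z\|+\tfrac12\|z\|^2+\kappa\|z\|\|d^k\| .
\]
Thus $\|z\|\le C\Delta_k$. With (\ref{DG}) this proves (\ref{gradU}).

Now apply Lemma \ref{hoffman} to $z=y^j-\hat y^k$, for which $Ez=d^j$. For each summand $H_i$ of $H$, convexity gives
\[
H_i(\hat y_i^k+w_i)-H_i(\hat y_i^k)\le\theta_i\big(H_i(y_i^j)-H_i(\hat y_i^k)\big)\le\eta_i^jw_i .
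\]
The segment from $\hat y^k$ to $\hat y^k+w$ lies within distance $\|z\|$ of $y^j$. Therefore $S(\hat y^k+w)-S(\hat y^k)\le\ip{\nabla S(y^j)}w+\ell\|z\|^2$. Use the feasible point $\hat y^k+w$ in the definition of $P(y^j)$. As $G(\hat y^k)/\beta\le P(y^k)$,
\[
P(y^j)\le P(y^k)+\ip{\pi^j}w+\frac\ell\beta\|z\|^2+\frac{\kappa^2}2\|d^j\|^2 .
\]
By (\ref{window}) and (\ref{gradU}), $\|z\|\le C_T\Delta_k$ and $\|w-(y^j-y^k)\|\le\kappa\|d^j\|+\|y^k-\hat y^k\|\le C\Delta_k$. Hence
\[
P(y^j)-P(y^k)\le\ip{\pi^j}{y^j-y^k}+(C+C_T/\beta)\Delta_k^2 .
\]
From (\ref{sub}) with $z=y^j$, and (\ref{DG}) at $k$ and $j$, we also have
\[
D(y^j,u^j)-D(y^k,u^k)\ge\ip{\pi^k}{y^j-y^k}+\ip{d^j}{u^j-u^k}-(C+C_T/\beta)\Delta_k^2 .
\]
Subtract this from twice the previous inequality. Since $\|\pi^i+\Lambda v^i\|\le C\Delta_k/\beta$ for $i=k,j$, we obtain (\ref{dU}).
\end{proof}

The next lemma evaluates the right sides of (\ref{en}) and (\ref{dU}) along a linear flow. It is the only place in this section where the inner maximum in (\ref{threshold}) is used. Put $\lambda:=1/(1+\|Q\|)$.

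\begin{lemma}[Averaging]\label{flow}
There is $c_0>0$, depending only on the data, with the following property. Let $F\subseteq\{1,\dots,N\}$, and let $\dot v=-E_F^\top d$, $\dot d=E_Fv$ on $[0,T']$. Then $\cE:=\frac12(\|v\|^2+\|d\|^2)$ is constant, and
\begin{multline*}
\Big\langle v(0)-2v(T'),\int_0^{T'}v\Big\rangle-\Big\langle d(T'),\int_0^{T'}d\Big\rangle\\
+\lambda\int_0^{T'}\Big(\|v\|_{Q_F}^2-\frac{\alpha_0}2\big(\|\dot v\|^2+\|\dot d\|^2\big)\Big)\le(C-c_0T')\cE .
\end{multline*}
\end{lemma}
\begin{proof}
By the singular value decomposition,
\[
v=v_0+\sum_\sigma(v_\sigma\cos\sigma t+w_\sigma\sin\sigma t),\qquad
d=d_0+\sum_\sigma\sigma^{-1}E_F(v_\sigma\sin\sigma t-w_\sigma\cos\sigma t).
\]
The sums run over the distinct positive singular values of $E_F$. The vectors $v_\sigma,w_\sigma$ lie in the $\sigma^2$-eigenspace of $E_F^\top E_F$, while $E_Fv_0=0$ and $E_F^\top d_0=0$. With $m_\sigma=\|v_\sigma\|^2+\|w_\sigma\|^2$, orthogonality gives
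\[
2\cE=\|v_0\|^2+\|d_0\|^2+\sum_\sigma m_\sigma,\qquad \|\dot v\|^2+\|\dot d\|^2=\sum_\sigma\sigma^2m_\sigma .
\]
The integral of a harmonic with nonzero frequency is bounded independently of $T'$. Only finitely many frequencies occur as $F$ varies. So the first two terms in the claim sum to at most $-T'(\|v_0\|^2+\|d_0\|^2)+C\cE$, and
\[
\int_0^{T'}\|v\|_{Q_F}^2\le T'\Big(\|Q\|\|v_0\|^2+\frac12\sum_\sigma\big(\|v_\sigma\|_{Q_F}^2+\|w_\sigma\|_{Q_F}^2\big)\Big)+C\cE .
\]
By (\ref{threshold}), $\|v_\sigma\|_{Q_F}^2+\|w_\sigma\|_{Q_F}^2\le\alpha^*\sigma^2m_\sigma$. Since $1-\lambda\|Q\|=\lambda$, the left side of the claim is at most
\[
C\cE-T'\Big(\lambda\|v_0\|^2+\|d_0\|^2+\frac{\lambda(\alpha_0-\alpha^*)}2\sum_\sigma\sigma^2m_\sigma\Big)\le(C-c_0T')\cE .\qedhere
\]
\end{proof}

Our Lyapunov function averages over a window and adds a multiple of the variance of the iterates in it:
\begin{equation}\label{Phi}
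\begin{aligned}
\Phi_k&:=\frac1n\sum_{j=k}^{k+n-1}\big(U_j+\lambda\beta\cE_j+\sqrt T\,a_j^2\big)+\sqrt\beta\,V_k,\\
V_k&:=\frac1{n^2}\sum_{i,j=k}^{k+n-1}\big(\|y^i-y^j\|_\Lambda^2+\|u^i-u^j\|^2\big).
\end{aligned}
\end{equation}

\begin{lemma}[Descent]\label{descent}
There are $T$ and $\beta_0$, depending only on the data, such that for $\beta\ge\beta_0$ and $k\ge2$,
\begin{equation}\label{dec}
\Phi_k-\Phi_{k+1}\ge\Delta_k^2/n .
\end{equation}
\end{lemma}
\begin{proof}
Since $n\ge T\|B\|$, we may restrict to $T$ so large that $n\ge2$ and $\vartheta^n\le\frac12$. Fix such a $T$ and suppose that no $\beta_0$ works. We show that $T$ is then bounded in terms of the data.

There is a sequence of violations of (\ref{dec}) with $\beta\to\infty$. Along it, $f,g,h,c,\alpha,r$, the initial point and $k$ may all vary, but the data stay fixed. We suppress its index and pass to subsequences freely. We have $\Delta_k>0$, because otherwise (\ref{window}) gives $\Phi_{k+1}=\Phi_k$.

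\emph{Step 1: a bound over one window.} Let $J=\{k+1,\dots,k+n\}$, $\xi^j=(\eta^j-\eta^k)/\beta$ and
\[
\Gamma=\frac1{n^2}\sum_{i,j\in J}\sum_{l=1}^N(y^i_l-y^j_l)(\xi^i_l-\xi^j_l).
\]
Every summand is nonnegative, since $H$ is convex and separable. Compare the term $(i,j)$ of $V_{k+1}$ with the term $(i-1,j-1)$ of $V_k$. Convexity of the squared seminorms, (\ref{kin}), (\ref{reduced}) and (\ref{window}) give
\begin{align*}
V_{k+1}-V_k&\le\frac{2\tau}{n^2}\sum_{i,j\in J}\big(\ip{y^i-y^j}{\Lambda(v^i-v^j)}+\ip{u^i-u^j}{E(y^i-y^j)}\big)\\
&=\frac{2\tau}{\beta n^2}\sum_{i,j\in J}\ip{y^i-y^j}{e^i-e^j-\gamma^i+\gamma^j}\le-2\tau\Gamma+\frac{C_T\tau}\beta\Delta_k^2 .
\end{align*}
From now on, divide $y^j-y^k$, $u^j-u^k$, $v^j$, $d^j$, $e^j$, $\xi^j$, $a_j$ by $\Delta_k$, and $\cE_j,\delta_j,\Gamma$ by $\Delta_k^2$, keeping the same names. Combining the last estimate with (\ref{en}), (\ref{dU}) and the failure of (\ref{dec}), we get
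\begin{equation}\label{master}
\begin{aligned}
-1\le{}&\ip{\Lambda v^k-2\Lambda v^{k+n}}{y^{k+n}-y^k}-\ip{d^{k+n}}{u^{k+n}-u^k}
+\lambda\sum_{j\in J}\Big(\tau\|v^j\|_Q^2-\frac\beta2\delta_j\Big)\\
&+\lambda\sum_{j\in J}\ip{v^j}{e^j-e^{j-1}}+\sqrt T(a_{k+n}^2-a_k^2)-2T\sqrt\beta\,\Gamma+C+o(1).
\end{aligned}
\end{equation}
By (\ref{window}), $\|v^j\|+\|d^j\|+a_j\le C$ and $\|e^j\|\le C\tau$ for $k\le j\le k+n$. So all terms in (\ref{master}) other than those with $\delta_j$ or $\Gamma$ have total size at most $C_T$. Consequently
\begin{equation}\label{small}
\beta\sum_{j\in J}\delta_j\le C_T,\qquad \Gamma\to0 .
\end{equation}
For $k+2\le j\le k+n$, (\ref{kin}) gives
\[
\|v^j-v^{j-1}\|^2=\|v^j-v^{j-1}\|^2_\Lambda+\|d^j-2d^{j-1}+d^{j-2}\|^2\le2\delta_j+2\delta_{j-1}.
\]
Summation by parts and the Cauchy--Schwarz inequality then yield
\begin{equation}\label{parts}
\begin{aligned}
\sum_{j\in J}\ip{v^j}{e^j-e^{j-1}}&=\ip{v^{k+n}}{e^{k+n}}-\ip{v^{k+1}}{e^k}-\sum_{j=k+2}^{k+n}\ip{v^j-v^{j-1}}{e^{j-1}}\\
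&\le C+C_T\tau\sqrt{n/\beta}=C+o(1).
\end{aligned}
\end{equation}

\emph{Step 2: the limit curve.} We may assume that $\tau$ converges and that $n\tau\to T'\ge T$. Place the index $j$ at time $(j-k)\tau$, for $k\le j\le k+n$. Interpolate linearly between these times, and extend by a constant after time $n\tau$.

The interpolant of $(\Lambda v^j,d^j)$ is bounded. Since $\Lambda^2\preceq\Lambda$, the squared $L^2$ norm of its derivative is at most
\[
\frac1\tau\sum_{j\in J}\delta_j=\frac\beta\alpha\sum_{j\in J}\delta_j\le\frac\beta{\alpha_0}\sum_{j\in J}\delta_j\le C_T .
\]
A subsequence therefore converges uniformly, and weakly in $H^1$, to a curve $(v,d)$ with
\begin{equation}\label{lsc}
\liminf\ \beta\sum_{j\in J}\delta_j\ge\alpha_0\int_0^{T'}\big(\|\dot v\|^2+\|\dot d\|^2\big).
\end{equation}
By (\ref{small}), $\max_{j\in J}\delta_j\to0$. In particular $v^j-\Lambda v^j=\tau E^\top(d^j-d^{j-1})\to0$ uniformly in $j\in J$. So the step function that equals $(v^j,d^j)$ on the interval ending at time $(j-k)\tau$ is uniformly within $o(1)$ of the interpolant. It follows that $\tau\sum_J\|v^j\|_Q^2\to\int_0^{T'}\|v\|_Q^2$. By (\ref{kin}) and (\ref{reduced}), the interpolants of $y^j-y^k$, $u^j-u^k$, $\xi^j$ also converge uniformly. Their limits $y,u,\xi$ are continuous and satisfy
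\begin{equation}\label{limit}
\dot y=v,\qquad\dot u=d,\qquad\dot d=Ev,\qquad v+E^\top u+\xi=v(0)\qquad\text{on }[0,T'].
\end{equation}
In the last identity, the terms with $\nabla S$ and $e^j$ disappear because they are at most $C_T/\beta$.

\emph{Step 3: for each $l$, either $y_l$ or $\xi_l$ is constant.} Suppose first that $\tau\to0$. The continuous function $(y_l(t)-y_l(s))(\xi_l(t)-\xi_l(s))$ is nonnegative. Its Riemann sums tend to zero by (\ref{small}), so it vanishes identically. If $y_l(t)\ne y_l(s)$ for some $t,s$, then $\xi_l(t)=\xi_l(s)$. At any other time, $y_l$ differs from one of $y_l(t),y_l(s)$, so $\xi_l$ takes the same value there too.

Suppose instead that $\tau$ has a positive limit. Then we may take $n\ge2$ constant, and (\ref{small}) shows that $v$ and $d$ are constant. By (\ref{limit}), $y_l$ and $\xi_l$ are affine. The summand of $\Gamma$ for the last two indices of $J$ shows that the product of their slopes is zero. This proves the claim.

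Let $F$ be the set of $l$ for which $y_l$ is not constant. Then $v$ vanishes outside $F$, and $\xi$ is constant on $F$. By (\ref{limit}), $\dot v_F=-E_F^\top d$ and $\dot d=E_Fv_F$. Thus Lemma \ref{flow} applies, with some constant energy $\cE$.

\emph{Step 4: conclusion.} We have $\|v^k-v^{k+1}\|_\Lambda\to0$, and both $v^{k+1}$ and $\Lambda v^{k+1}$ tend to $v(0)$. So $\cE_k\to\cE\le1$ and $a_k^2\to1-\cE$. By (\ref{memory}),
\[
a_{k+n}^2\le\tfrac12a_k^2+\max_{j\in J}\|v^j\|^2\le\tfrac12(1-\cE)+2\cE+o(1).
\]
Drop the term with $\Gamma$ in (\ref{master}) and pass to the limit. By (\ref{parts}), (\ref{lsc}) and Lemma \ref{flow},
\[
-1\le C-\tfrac12\sqrt T-\big(c_0T-\tfrac52\sqrt T\big)\cE .
\]
Here $C$ and $c_0$ do not depend on $T$. The inequality is false once $\sqrt T>\max\{2C+2,\,5/(2c_0)\}$. For such a $T$, a suitable $\beta_0$ therefore exists.
\end{proof}

Fix this $T$, enlarge $\beta_0$ so that Lemmas \ref{energy} and \ref{potential} apply, and assume $\beta\ge\beta_0$ from now on.

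\begin{lemma}[Boundedness]\label{bounded}
\emph{(a)} If $f+\Psi$ is bounded below on the feasible set, or if $\{y^k\}$ is bounded, then $\sum_k\Delta_k^2<\infty$.

\emph{(b)} If $f+\Psi$ is coercive on the feasible set, then $\{y^k\}$ is bounded.

\emph{(c)} If $\{y^k\}$ is bounded, then so is $\{X^k\}$.
\end{lemma}
\begin{proof}
(a) We have $\Phi_k\ge\frac1n\sum_{j=k}^{k+n-1}P(y^j)$, which is bounded below under either hypothesis. Now sum (\ref{dec}).

(b) Part (a) applies, and $G$ is coercive on $\{Ey=b\}$. For each $k\ge2$ some $j\in[k,k+n-1]$ has $G(\hat y^j)/\beta\le P(y^j)\le\Phi_2$. These points $\hat y^j$ form a bounded set. By (\ref{window}) and (\ref{gradU}), $\|y^k-\hat y^j\|\le C_T\Delta_k\to0$.

(c) The vectors $\gamma^k$ are bounded, because $H$ is finite and convex. By (a) and (\ref{reduced}), $E^\top u^k$ is bounded. Consistency of the constraint gives $b\in\im(E)$, so $u^k-u^0\in\im(E)$, and $u^k$ is bounded. Since $t_k\to0$, $s^k$ is bounded. Hence $p^k$ is bounded, and so is $Ax^k$ by the multiplier update. By (\ref{xopt}), $\nabla f(x^k)+(\mu+1)A^\top Ax^k$ is bounded. This map is strongly monotone by A.1, so $x^k$ is bounded.
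\end{proof}

\begin{lemma}[Relative error]\label{relative}
For $k\ge2$,
\[
\|X^k-X^{k-1}\|+\dist(0,\partial\cL_\alpha(X^k))\le C'(\Delta_k+\Delta_{k-1}).
\]
\end{lemma}
\begin{proof}
For $k\ge1$ we have $\|s^k-s^{k-1}\|\le t_k+t_{k-1}+L\|B\|\tau\|v^k\|$. With (\ref{kin}) and Lemma \ref{reduce}, this gives $\|y^k-y^{k-1}\|+\|p^k-p^{k-1}\|\le C'\Delta_k$. Next,
\[
A(x^k-x^{k-1})=(p^k-2p^{k-1}+p^{k-2})/\alpha-B(y^k-y^{k-1}).
\]
Together with (\ref{xopt}) and the strong monotonicity just used, this bounds $\|x^k-x^{k-1}\|$ as required.

For the subgradient, $\nabla_x\cL_\alpha(X^k)=A^\top(p^k-p^{k-1})$ and $\nabla_p\cL_\alpha(X^k)=(p^k-p^{k-1})/\alpha$. By (\ref{yopt}), $\partial_y\cL_\alpha(X^k)$ contains
\[
W^k\zeta^k+B^\top(2p^k-p^{k-1})=(W^k-W^{k-1})\zeta^k-r(y^k-y^{k-1})+B^\top(2p^k-3p^{k-1}+p^{k-2}).
\]
By A.3 and the bounds above, each of these vectors has norm at most $C'(\Delta_k+\Delta_{k-1})$.
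\end{proof}

\begin{theorem}[Convergence above the threshold]\label{main}
Let $A,B$ be any nonzero matrices, and let $\alpha_0>\alpha^*$. There is $R$, depending only on $(A,B,\mu,\rho,L_f,L_w,\alpha_0)$, with the following property. Consider any feasible problem (\ref{general}), (\ref{model}) satisfying A.1--A.3, and run ILR-ADMM from any initial point with
\begin{equation}\label{param}
\alpha\ge\alpha_0,\qquad r\ge\alpha\|B\|^2,\qquad \alpha r\ge R .
\end{equation}
\begin{enumerate}
\item[(i)] If $f+\Psi$ is bounded below on the feasible set, then $\sum_k\dist^2(0,\partial\cL_\alpha(X^k))<\infty$. Hence $\min_{j\le k}\dist(0,\partial\cL_\alpha(X^j))=o(k^{-1/2})$, and every cluster point is critical.
\item[(ii)] If $f+\Psi$ is coercive on the feasible set, then $\{X^k\}$ is bounded.
\item[(iii)] If $f$ and $\psi$ are definable and $\{y^k\}$ is bounded, as it is in case (ii), then
\[
\sum_{k=0}^\infty\|X^{k+1}-X^k\|<\infty ,
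\]
and $(x^k,y^k,p^k)$ converges to a critical point of $\cL_\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $R=\beta_0^2$. Parts (i) and (ii) follow from Lemmas \ref{bounded} and \ref{relative}, because $\partial\cL_\alpha$ has a closed graph.

For (iii), consider the definable $C^1$ function
\[
\Theta(y_{(1)},u_{(1)},\dots,y_{(n)},u_{(n)},\theta):=\frac1n\sum_{i=1}^nU(y_{(i)},u_{(i)})+\theta^2 .
\]
Let $Y^k=(y^k,u^k,\dots,y^{k+n-1},u^{k+n-1},\theta_k)$, where $\theta_k\ge0$ is chosen so that $\Theta(Y^k)=\Phi_k$. This is possible by (\ref{Phi}). By (\ref{window}), $\theta_k\le C'\Delta_k$, and with (\ref{gradU}) we get $\|\nabla\Theta(Y^k)\|\le C'\Delta_k$.

By Lemma \ref{bounded}, $\{Y^k\}$ is bounded. Its cluster set $\Omega$ is compact, $\dist(Y^k,\Omega)\to0$, and $\Theta$ equals $\Phi^*:=\lim\Phi_k$ on $\Omega$. If $\Phi_k=\Phi^*$ for some $k$, then $\Delta_j=0$ for all $j\ge k$. Otherwise Lemma \ref{KL}, concavity of $\varphi$ and (\ref{dec}) give, for large $k$,
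\[
\varphi(\Phi_k-\Phi^*)-\varphi(\Phi_{k+1}-\Phi^*)\ge\frac{\Phi_k-\Phi_{k+1}}{\|\nabla\Theta(Y^k)\|}\ge\frac{\Delta_k}{nC'} .
\]
In both cases $\sum_k\Delta_k<\infty$. By Lemma \ref{relative}, the sequence has finite length and its limit is critical.
\end{proof}

\begin{remark}
Every $\alpha>\alpha^*$ is admissible once $r$ is large. If $\alpha\ge\max\{\alpha_0,\sqrt R/\|B\|\}$, then every $r\ge\alpha\|B\|^2$ is admissible, which includes the range of $r$ in \cite{SJCZ}. Two limitations remain. The constant $R$ comes from a compactness argument and is not explicit. Also, A.3 is global, so it is an additional hypothesis compared with \cite{SJCZ} when $h$ is not Lipschitz.
\end{remark}

\section{Sharpness and applications}
We first show that $\alpha^*$ cannot be lowered for any pair $(A,B)$, and then return to total variation.

\subsection{Behavior of ILR-ADMM below the threshold}
\begin{theorem}[Failure below the threshold]\label{sharp}
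Let $A,B$ be nonzero, $\rho>0$, $\mu\ge0$ and $0<\alpha<\alpha^*$. For every sufficiently large $r$, there is a feasible, coercive, semi-algebraic problem on which ILR-ADMM has a bounded orbit with no critical cluster point. The problem satisfies A.1--A.3 with $h=|\cdot|$, $L_w=\rho$ and $L_f=1+(2\mu+1)\|A\|^2$.

If $\mu=0$, the same holds for every $0<\alpha\le\rho\chi^2$ and every $r\ge\alpha\|B\|^2$, with a problem independent of $r$.
\end{theorem}
\begin{proof}
\emph{A family of problems.} Zero columns of $B$ do not affect (\ref{threshold}), so we only use sets $F$ that avoid them. Given $F$, choose $p^*$ such that $\pi:=B^\top p^*$ has $\|\pi\|_\infty<1$ and $\pi_i\ne0$ for $i\in F$. Choose $\kappa_0\in(0,1)$ smaller than all these $|\pi_i|$. For $\rho'\in(0,\rho]$ and $\mu'\in[0,\mu]$, let
\begin{align*}
g(s)&=\int_0^s\max\{1-\rho't,\kappa_0\}\,dt,\\
f(x)&=-\ip{p^*}{Ax}-\frac{\mu'}2\|Ax\|^2+\frac{\mu+1}2(\|Ax\|-1)_+^2+\frac12\|(I-A^\dagger A)x\|^2 .
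\end{align*}
These functions are coercive and semi-algebraic, and A.1--A.3 hold with the stated constants. In each case below $\alpha>\mu'$, so the subproblems are strongly convex.

Set $y_i^*=-\operatorname{sign}(\pi_i)(1-|\pi_i|)/\rho'$ for $i\in F$, set $y_i^*=0$ otherwise, and let $c=By^*$. Then $X^*=(0,y^*,p^*)$ is critical. Near $X^*$, the coordinates of $y$ outside $F$ stay at zero, because $|\pi_i|<g'(0)$. The deviations $\tilde x=x$, $\tilde y=(y-y^*)_F$, $\tilde p=p-p^*$ then obey the linear equations
\begin{equation}\label{lin}
\begin{gathered}
r(\tilde y^{k+1}-\tilde y^k)-\rho'\tilde y^k+B_F^\top\big(\tilde p^k+\alpha(A\tilde x^k+B_F\tilde y^k)\big)=0,\\
\tilde x^{k+1}\in\im(A^\top),\quad (I-\Pi)\tilde p^{k+1}=\mu'A\tilde x^{k+1},\quad
\tilde p^{k+1}=\tilde p^k+\alpha(A\tilde x^{k+1}+B_F\tilde y^{k+1}).
\end{gathered}
\end{equation}
Suppose that a nonreal $z$ with $|z|=1$ and a nonzero $Y\in\mathbb C^F$ satisfy
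\begin{equation}\label{char}
\Big[\big(r(z-1)-\rho'\big)I+\alpha(2z-1)\Big(\frac{E_F^\top E_F}{z-1}-\frac{\mu'Z_F^\top Z_F}{\alpha z-\mu'(z-1)}\Big)\Big]Y=0 .
\end{equation}
Put
\[
w=-\frac{\alpha zZ_FY}{\alpha z-\mu'(z-1)},\qquad \tilde X=\Big(A^\dagger w,\ Y,\ \mu'w+\frac{\alpha z}{z-1}E_FY\Big),
\]
with $Y$ extended by zero. Substitution shows that $z^k\tilde X$ solves (\ref{lin}). For small $Y$, the sequence $X^*+\re(z^k\tilde X)$ is thus an orbit of ILR-ADMM. Each cluster point has the form $X^*+\re(z_0\tilde X)$ with $|z_0|=1$. The orbit starting there is $X^*+\re(z^kz_0\tilde X)$, which is not constant. So no cluster point is critical.

\emph{Case 1: $\mu=0$ and $\alpha\le\rho\chi^2$.} Choose $F$ and $Y$ with $E_F^\top E_FY=\sigma^2Y$ and $\sigma=1/\chi$. Take $\rho'=\alpha\sigma^2\le\rho$, which does not depend on $r$. Then (\ref{char}) becomes
\[
z^2-(2-\alpha\sigma^2/r)z+1=0 .
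\]
Since $0<\alpha\sigma^2/r\le1$, the roots are nonreal and have modulus one.

\emph{Case 2: $\alpha\le2\mu$.} Take $F=\emptyset$, $\rho'=\rho$ and $\mu'=\alpha/2$. For a small nonzero $w\in\im(A)$, the sequence $(-1)^k(A^\dagger w,0,\mu'w)$ solves (\ref{lin}). This gives a cycle of length two, whose points are not critical.

\emph{Case 3: $2\mu<\alpha<\alpha^*$.} Choose $F,\sigma$ attaining the inner maximum in (\ref{threshold}). Let $\mathcal V$ be the $\sigma^2$-eigenspace of $\Sigma:=E_F^\top E_F$, and let $Q_\sigma$ be the compression of $Q_F$ to $\mathcal V$. Its eigenvalues $q_j$ satisfy $\max_jq_j=\alpha^*\sigma^2$. For $t\in[0,1]$, substitute
\[
(\rho',\mu')=t(\rho,\mu),\qquad r=\alpha/\tau^2,\qquad z=1+\mathrm i\sigma\tau+\tau^2\zeta .
\]
As $\tau\to0$, uniformly in $t$ and in bounded $\zeta\in\mathbb C$, the matrix in (\ref{char}) divided by $\alpha$ equals
\[
\frac{\mathrm i}{\sigma\tau}(\sigma^2I-\Sigma)+\zeta(I+\sigma^{-2}\Sigma)+2\Sigma-\frac t\alpha Q_F+O(\tau).
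\]
Write it in blocks for $\mathcal V\oplus\mathcal V^\perp$, and multiply the second block row by $\tau$. The determinant is holomorphic in $\zeta$. It converges uniformly to a nonzero constant times $\det\big(2(\zeta+\sigma^2)I-tQ_\sigma/\alpha\big)$, whose zeros are $-\sigma^2+tq_j/(2\alpha)$.

Fix an open disc that contains these zeros for all $t\in[0,1]$. By Rouch\'e's theorem, for small $\tau$ the determinant has exactly $\dim\mathcal V$ zeros in the disc and none on its boundary. These zeros vary continuously with $t$ and tend to the values above as $\tau\to0$. Since $|z|^2=1+\tau^2(\sigma^2+2\re\zeta)+O(\tau^3)$, the largest value of $|z|^2$ among them is
\[
1+\tau^2\sigma^2(t\alpha^*/\alpha-1)+o(\tau^2).
\]
For small $\tau$ this is below $1$ at $t=0$ and above $1$ at $t=1$. For some $t\in(0,1)$, equation (\ref{char}) therefore has a solution with $|z|=1$. This $z$ is nonreal, as its imaginary part is $\sigma\tau+O(\tau^2)$.
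\end{proof}

\begin{remark}
A lower bound on the product $\alpha r$ is also necessary. Take $A=B=1$ and $\mu=0$, so that $\alpha^*=0$. Use the construction above with $F=\{1\}$, $\rho'=\rho$ and $f(x)=-p^*x+\frac12L_fx^2$. Equation (\ref{char}), with $\mu'=-L_f$, becomes
\[
\big(r(z-1)-\rho\big)\big(\alpha z+L_f(z-1)\big)+\alpha L_f(2z-1)=0 .
\]
Let $0<\alpha<\rho<L_f$ and $\alpha r=L_f(\rho-\alpha)\ge\alpha^2$. The leading and constant coefficients are then equal, and the polynomial is positive at $\pm1$. So its roots are nonreal and have modulus one, and the method fails to converge. Thus $R$ must grow with $L_f$ when $\alpha_0<\rho$, although $\alpha^*$ does not.
\end{remark}

\subsection{Nonconvex total variation}
\begin{corollary}
Let $\cT$ be the difference operator of a connected graph with $M\ge2$ vertices and $N$ edges, and suppose that $K\mathbf 1\ne0$. If
\[
\alpha>\nu q(1-q)\varepsilon^{q-2}\,M(N-M+1)
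\]
and $r$ is large enough, then ILR-ADMM for (\ref{tv}) converges to a critical point from every initial point.
\end{corollary}
\begin{proof}
Here $A=\cT$, $B=-I$ and $\ker K\cap\ker\cT=\{0\}$. So A.1--A.3 hold with $\mu=0$ and $\rho=L_w=\nu q(1-q)\varepsilon^{q-2}$. The objective is definable and coercive on the feasible set. By Theorem \ref{main}, it suffices to prove $\chi^2\le M(N-M+1)$.

If $F'\subseteq F$ indexes a basis of $\im(E_F)$, then $E_FE_F^\top\succeq E_{F'}E_{F'}^\top$, and the two matrices have the same range. So we may assume that $E_F$ has independent columns. Then $|F|\le\operatorname{rank}\Pi=N-M+1$. Moreover no nonzero $\cT x$ is supported in $F$, so the edges outside $F$ connect all vertices. Each $i\in F$ thus lies on a cycle of length at most $M$ that meets $F$ only in $i$.

Let $y$ be supported in $F$. Since $y-\Pi y\in\im(\cT)$, the signed sum of $\Pi y$ around this cycle is $\pm y_i$. Hence $y_i^2\le M\|\Pi y\|^2$. Summing over $i\in F$ gives the bound.
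\end{proof}

The bound on $\chi$ is attained by trees, where $\chi=0$. It is also attained by cycles, where every column of $\Pi$ has squared norm $1/M$ and so $\chi^2=M$. For one-dimensional total variation with a convex loss, passing from free to periodic boundary conditions therefore moves the threshold from $0$ to $\rho M$. These are worst-case values over A.1--A.3 and all right-hand sides $c$. A particular instance of (\ref{tv}) may tolerate a smaller penalty.

\section{Conclusion}
For separable weakly convex regularizers, ILR-ADMM does not need the range condition. The coupling matrices enter the penalty requirement through the explicit number $\alpha^*$, which equals $\rho\chi^2$ for a convex loss and is sharp for every pair $(A,B)$. The proof shows that the only obstruction to descent is an oscillation on a fixed set of coordinates, and averages over that oscillation. Finding the smallest admissible proximal weight for a given $\alpha>\alpha^*$ remains open.

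\end{document}
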